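\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ee}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{{\mathsf t}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Superconvergence for mixtures]{Superconvergence for pseudorandom mixtures of classical and free independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ uniformly bounded random variables of mean zero and variance one. Decide at random, for each pair, whether it is classically independent (with fixed probability $q<1$) or free. The normalized sum is known to converge in moments to the $q$-Gaussian law. We prove that almost surely its law is absolutely continuous for all large $n$, that its density converges uniformly to the $q$-Gaussian density, and that its support converges. The same holds for every mixture whose graph is pseudorandom, asymptotically regular and has only small cliques. The case in which all pairs are free is the superconvergence of Bercovici and Voiculescu.
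\end{abstract}

\maketitle

\section{Introduction}

On the level of moments the classical and the free central limit theorem look very much alike. Analytically they do not. A sum of classically independent coin tosses is purely atomic, however many terms it has. Bercovici and Voiculescu \cite{BV} discovered that a normalized sum of bounded free variables has a density after finitely many steps, that this density converges uniformly to the semicircle, and that the support converges too. They called this \emph{superconvergence}; see \cite{Wan,BWZ} for later developments.

Between the two notions of independence lie their mixtures. These were introduced by M\l otkowski \cite{Mlo} and described in terms of cumulants by Speicher and Wysocza\'nski \cite{SW}, who called them $\ee$-independence. A symmetric $0$--$1$ matrix $\ee$ prescribes which pairs of variables are classically independent and which are free. The basic example for the central limit theorem is the following:
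\begin{itemize}
\item each of $x_1,\dots,x_n$ takes the values $\pm1$ with probability $1/2$;
\item for each pair we toss a coin, and declare the pair to be classically independent with probability $q$ and free otherwise.
\end{itemize}
The moments of $(x_1+\dots+x_n)/\sqrt n$ then converge to those of the $q$-Gaussian law \cite{Mlo,COY}. This is a relative of Speicher's central limit theorem with random signs \cite{Spe}. Does such a mixture inherit the classical or the free kind of convergence?

We show that it inherits the free one, for every fixed $q<1$. Almost surely the law of the sum is absolutely continuous for large $n$, its density converges in $L^\infty(\RR)$, and its support converges. So if one pair in a million is free, the law of a long enough sum shows no trace of the discreteness of the summands, on any scale. Theorem \ref{thm:main} allows arbitrary uniformly bounded variables of mean zero and variance one. It also allows every deterministic sequence of matrices $\ee$ which is within $n^{1-\delta}$ of the constant matrix $q$ in operator norm, has row sums $(q+o(1))n$, and has cliques of size $n^{o(1)}$. On the way we obtain, for an arbitrary $\ee$ whose largest clique is small compared with $n$, a bound for the density in terms of the size of that clique (Proposition \ref{prop:bound}).

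The proofs in the free case rest on the $R$-transform or on a scalar equation for the Cauchy transform. No such tool is known for mixtures, as Charlesworth and Jekel point out in \cite{CJ}. What is known for sums of $\ee$-independent variables includes limit theorems for moments \cite{Mlo,COY} and norm estimates \cite{CM,OTY}. For a class of groups containing the right-angled Artin groups, Bordenave \cite{Bor} proved logarithmic regularity of spectral measures. We know of no earlier result on the convergence of densities for any $q>0$.

Our proof treats the resolvent of the sum as a vector. Close to the real axis this vector is almost an eigenvector. An approximate $q$-commutation relation then determines how it looks from the algebra generated by the variables which commute with a given one. Operator-valued subordination \cite{Bia,Voi,BMS} turns this information into an equation that fixes the value of the density. The vectors which occur are approximate versions of the coherent states of J\o rgensen and Werner \cite{JW}. Our norm estimates use creation operators of graph products, as do \cite{CM,OTY} and \cite[Section 13]{Dav}.

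\section{The setting}

Let $I=\{1,\dots,n\}$, and let $\ee=(\ee_{jk})$ be a symmetric matrix with entries $0$ or $1$ and zero diagonal. Put $N(j)=\{k:\ee_{jk}=1\}$. A \emph{clique} is a set $K\subset I$ with $\ee_{jk}=1$ for all distinct $j,k\in K$. We write $\kappa$ for the size of the largest clique.

A tuple of indices is \emph{reduced} if between any two equal entries $j$ there is an entry outside $N(j)\cup\{j\}$. Subalgebras $M_j$ of $(M,\tau)$ are \emph{$\ee$-independent} if $M_j$ and $M_k$ commute whenever $\ee_{jk}=1$, and if $\tau(a_1\cdots a_d)=0$ for all centered $a_i\in M_{j_i}$ with $(j_1,\dots,j_d)$ reduced.

Throughout, $\mu_1,\dots,\mu_n$ are probability measures on $[-C_0,C_0]$ with mean zero and variance one. We let $(M,\tau)$ be the tracial von Neumann algebra generated by $\ee$-independent copies of the algebras $M_j=L^\infty(\mu_j)$, see \cite{Mlo,CF}. Let $x_j\in M_j$ be the identity function. Our object is
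$$X=\sigma(x_1+\dots+x_n),\qquad \sigma=n^{-1/2}.$$

\begin{notation}
For $S\subset I$ let $M_S$ be the von Neumann algebra generated by the $M_k$ with $k\in S$. We put
$$A_j=M_{I\setminus\{j\}},\qquad B_j=M_{N(j)},\qquad C_j=M_{N(j)\cup\{j\}}=M_j\,\bar\otimes\,B_j.$$
The trace-preserving conditional expectation onto a subalgebra $B$ is $E_B$. The algebra $M$ acts from the left on $H=L^2(M,\tau)$, whose inner product is linear in the first argument.
\end{notation}

The algebras $A_j$ and $C_j$ are free with amalgamation over $B_j$ \cite[Theorem 0.1]{CF}.

A \emph{word} is a reduced tuple, up to exchanging neighbouring entries $j,k$ with $\ee_{jk}=1$. Its length is $|w|$, and $N(w)$ is the intersection of the $N(j)$ over its letters. By the construction in \cite{Mlo,CF},
$$H=\bigoplus_w H_w,\qquad H_{(j_1,\dots,j_d)}=H_{j_1}^\circ\otimes\dots\otimes H_{j_d}^\circ,\qquad H_j^\circ=L^2(\mu_j)\ominus\CC1,$$
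where a product of centered elements corresponds to their tensor product. In particular the products $x_w=x_{j_1}\cdots x_{j_d}$ are orthonormal.

Let $Q_u$ be the projection onto the sum of those $H_w$ for which $w$ begins with $u$, that is, $w=uv$ for some $v$. We put $Q_u=0$ if $u$ is not reduced. A clique $K$ can be read as a word, and then $Q_K=\prod_{k\in K}Q_k$. The letters with which a word can begin form a clique, so
\begin{equation}\label{eq:clique}
\sum_j Q_j\le\kappa .
\end{equation}

Given $S\subset I$, every word factors uniquely as $uv$, where all letters of $u$ are in $S$ and $v$ begins with no letter of $S$. Hence
\begin{equation}\label{eq:tensor}
H=L^2(M_S)\otimes\Pi_SH,\qquad \Pi_S=\prod_{k\in S}(1-Q_k),
\end{equation}
with $M_S$ acting on the first factor. Taking $S=N(j)\cup\{j\}$ shows that $M_j$ and $Q_j$ commute with $B_j$ and with $Q_k$ for $k\in N(j)$. It also gives the first of the relations
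\begin{equation}\label{eq:jones}
(1-Q_j)c(1-Q_j)=E_{B_j}(c)(1-Q_j),\qquad Q_jaQ_j=E_{B_j}(a)Q_j
\end{equation}
for $c\in C_j$ and $a\in A_j$. For the second take $S=I\setminus\{j\}$ and note that $Q_jH\subset L^2(B_j)\otimes\Pi_SH$.

The creation operator $\ell_j=x_j(1-Q_j)$ sends $h\in H_w$ to $x_j\otimes h\in H_{jw}$ if $w$ does not begin with $j$, and to $0$ otherwise. We have $\ell_j\ell_j^*\le Q_j$ and
\begin{equation}\label{eq:ell}
x_j=\ell_j+\ell_j^*+Q_jx_jQ_j,\qquad
\ell_j^*\ell_k=\delta_{jk}(1-Q_j)+\ee_{jk}\ell_k\ell_j^*.
\end{equation}
For a word $u=(j_1,\dots,j_d)$ the product $\ell_u=\ell_{j_1}\cdots\ell_{j_d}$ is well defined, and $\ell_u^*\ell_u$ is the projection onto the $H_v$ with $uv$ reduced. We put
$$L_S=\sigma\sum_{k\in S}\ell_k,\qquad L=L_I.$$
A word $kw$ begins with $u$ in two cases: either $u=ku'$ and $w$ begins with $u'$, or $k\in N(u)$ and $w$ begins with $u$. Thus, for nonempty $u$,
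\begin{equation}\label{eq:QL}
Q_uL=L_{N(u)}Q_u+\sigma\sum_{u=ku'}\ell_kQ_{u'}.
\end{equation}

Finally, the $M_j$ are commutative, and they are also $\ee$-independent in the opposite algebra of $M$. So there is a trace-preserving $*$-antiautomorphism $a\mapsto a^\tp$ of $M$ which fixes every $M_j$ pointwise. We call $a$ \emph{symmetric} if $a^\tp=a$.

\section{Subordination and a bound for the density}

In this section $\ee$ is arbitrary. For $z$ in the upper half-plane put
$$R(z)=(z-X)^{-1},\qquad \varrho(z)=-\im\tau(R(z))=\im z\,\|R(z)\|_2^2.$$
Then $\varrho/\pi$ is the Poisson integral of the law of $X$.

We use subordination in the form of \cite[Theorem 2.2]{BMS}. If $y_1,y_2$ are self-adjoint and free over $B$, there are analytic $B$-valued functions $\omega_1,\omega_2$ on the upper half-plane with $\im\omega_i(z)\ge\im z$ and with the following property. Writing $g=E_B[(z-y_1-y_2)^{-1}]$, we have
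$$E_B[(\omega_i-y_i)^{-1}]=g\quad(i=1,2),\qquad \omega_1+\omega_2=z+g^{-1}.$$

\begin{lemma}\label{lem:sub}
For every $j$ and $z$ there is a symmetric $\omega\in B_j$ with $\im\omega\ge\im z$ such that $\zeta=(\omega-\sigma x_j)R(z)$ satisfies
$$Q_j\zeta=0,\qquad E_{B_j}(\zeta\zeta^*)=\frac{\im\omega}{\im z}.$$
\end{lemma}

\begin{proof}
Take $B=B_j$, $y_1=X-\sigma x_j$, $y_2=\sigma x_j$ and $\omega=\omega_2$. The elements
$$a=(\omega_1-y_1)^{-1}g^{-1}-1\in A_j,\qquad c=(\omega_2-y_2)^{-1}g^{-1}-1\in C_j$$
are centered over $B_j$. As in Haagerup's treatment of the $R$-transform \cite{Haa}, we have
$$z-X=g^{-1}(1+a)^{-1}(1-ac)(1+c)^{-1},$$
and hence $\zeta=g^{-1}(1-ac)^{-1}(1+a)g$.

Both $(\omega_i-y_i)^{-1}\omega_i$ and its expectation $g\omega_i$ are $1+O(1/\im z)$. So $\|a\|,\|c\|<1$ when $\im z$ is large. Then $\zeta-1$ is a norm convergent sum of alternating products of centered elements, each beginning in $A_j$. By \eqref{eq:jones} and induction on the length, alternating products beginning in $A_j$ lie in $(1-Q_j)H$, and those beginning in $C_j$ lie in $Q_jH$. Thus $Q_j\zeta=0$. Freeness over $B_j$ gives $E_{C_j}(\zeta)=1$. Both identities extend to all $z$ by analyticity.

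The second one says that $E_{C_j}(R)=(\omega-y_2)^{-1}$. Since $R$ and $y_2$ are symmetric, so is $\omega$. Finally,
$$\im z\,E_{C_j}(RR^*)=-\im\big[(\omega-y_2)^{-1}\big]=(\omega-y_2)^{-1}(\im\omega)(\omega^*-y_2)^{-1},$$
which gives the formula for $\zeta\zeta^*$.
\end{proof}

The next lemma is the form in which we will apply this.

\begin{lemma}\label{lem:two}
Fix $j$ and $z$, and let $\xi=R(z)/\|R(z)\|_2$. Let $h\in(1-Q_j)H$ and put $\Delta=\|\sigma^{-1}Q_j\xi-\ell_jh\|$. Then there are a symmetric $G\in B_j$ and vectors $\xi_1,\xi_2\in H$ such that $F=-\im G/\varrho(z)$ is positive and
\begin{enumerate}
\item $\|\xi_i-\xi\|\le4C_0\sigma(\|h\|+\Delta)$ for $i=1,2$;
\item $\la b\xi_1,\xi_1\ra=\tau(bF)$ for all $b\in B_j$;
\item $\|G\xi_2-h\|\le4C_0\Delta$;
\item $\|\varrho(z)F\xi_2\|\le\|G\xi_2\|=\|G^*\xi_2\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tensor} with $S=\{j\}$, vectors of $H$ are functions on $(\RR,\mu_j)$ with values in $(1-Q_j)H$. Put $G_s=(\omega-\sigma s)^{-1}$ and $F_s=-\im G_s/\varrho(z)\ge0$. By Lemma \ref{lem:sub}, $\xi$ is the function $\xi(s)=G_s\zeta/\|R(z)\|_2$, and
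$$\la b\xi(s),\xi(s)\ra=\tau(bF_s),\qquad \xi(s_1)-\xi(s_2)=\sigma(s_1-s_2)G_{s_1}\xi(s_2).$$
Write $\xi(s)=(1-Q_j)\xi+\sigma(sh+e(s))$, so that $\int\|e\|^2d\mu_j=\Delta^2$.

Under $\mu_j\otimes\mu_j$ the function $(s_1-s_2)^2$ has mean $2$ and is at most $4C_0^2$. So $|s_1-s_2|\ge1$ has probability at least $1/(4C_0^2)$. Hence there are $s_1,s_2\in[-C_0,C_0]$ with
$$|s_1-s_2|\ge1,\qquad \|e(s_1)\|^2+\|e(s_2)\|^2\le8C_0^2\Delta^2.$$
Put $\xi_i=\xi(s_i)$ and $G=G_{s_1}$. Then (1) and (2) are immediate, and
$$G\xi_2=h+\frac{e(s_1)-e(s_2)}{s_1-s_2}$$
gives (3). Since $G$ and $F_{s_2}$ are symmetric, $\tau(GG^*F_{s_2})=\tau(F_{s_2}G^*G)$. This is the equality in (4), and the inequality follows from it.
\end{proof}

\begin{proposition}\label{prop:bound}
If $n\ge1024\,C_0^2\kappa$, then the law of $X$ has a density, and this density is bounded by $21\,C_0\sqrt\kappa$.
\end{proposition}

\begin{proof}
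Fix $z$. By \eqref{eq:clique} there is a $j$ with $\|Q_j\xi\|^2\le\kappa/n$. Apply Lemma \ref{lem:two} with $h=0$. Then $\Delta\le\sqrt\kappa$ and $\|\xi_i-\xi\|\le1/8$. Let $p=1_{[1/4,\infty)}(F)$. By (2) we have $\|(1-p)\xi_1\|\le1/2$, hence $\|p\xi_2\|\ge1/4$. Now (3) and (4) give
$$\varrho(z)/16\le\|\varrho(z)F\xi_2\|\le4C_0\sqrt\kappa.$$
So the Poisson integral of the law is bounded by $64C_0\sqrt\kappa/\pi$.
\end{proof}

\section{Pseudorandom mixtures and the $q$-commutation relation}

From now on $n\to\infty$, possibly along a subsequence. The matrix $\ee$, the measures $\mu_j$, and all vectors and operators depend on $n$. The numbers $C_0$ and $q\in[0,1)$ are fixed, and
$$r=(1-q)^{-1/2}.$$
A quantity is \emph{negligible} if it is $O(n^{-\delta})$ for some $\delta>0$. We write $\approx$ for equality up to a negligible error. For vectors, $o(\cdot)$ and $O(\cdot)$ refer to the norm.

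\begin{definition}
Let $J$ be the $n\times n$ matrix with all entries $1$. The sequence $\ee$ is \emph{$q$-pseudorandom} if
\begin{itemize}
\item[(P1)] the operator norm of $(\ee-qJ)/n$ is negligible;
\item[(P2)] $|N(j)|=(q+o(1))n$, uniformly in $j$;
\item[(P3)] $\kappa=n^{o(1)}$.
\end{itemize}
\end{definition}

If the $\ee_{jk}$ with $j<k$ are independent and equal to $1$ with probability $q$, these conditions hold almost surely. Indeed, $\|\ee-qJ\|=O(\sqrt n)$ by \cite{FK}, (P2) follows from the Chernoff bound, and $\kappa=O(\log n)$ by a union bound. Sequences of graphs with maximal degree $n^{o(1)}$ are $0$-pseudorandom.

For the rest of the paper $\ee$ is $q$-pseudorandom. Then
$$\gamma=\kappa\,(\|\ee-qJ\|+1)/n$$
is negligible.

\begin{lemma}\label{lem:q}
We have $X\approx L+L^*$ in norm. For all $S,S'\subset I$,
\begin{equation}\label{eq:q}
\Big\|L_S^*L_{S'}-qL_{S'}L_S^*-\frac{|S\cap S'|}n\Big\|\le\gamma,
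\end{equation}
and
\begin{equation}\label{eq:norm}
\|L_S\|^2\le r^2\big(|S|/n+\gamma\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ell} and \eqref{eq:clique}, $\|X-L-L^*\|\le C_0\kappa\sigma$. The operator in \eqref{eq:q} equals
$$\frac1n\sum_{j\in S,\,k\in S'}(\ee_{jk}-q)\ell_k\ell_j^*-\frac1n\sum_{j\in S\cap S'}Q_j,$$
and the row $(\ell_k)_k$ has norm at most $\sqrt\kappa$. This proves \eqref{eq:q}. For $S=S'$ it yields $\|L_S\|^2\le q\|L_S\|^2+|S|/n+\gamma$, which is \eqref{eq:norm}.
\end{proof}

The \emph{$q$-Gaussian law} is the law of $a+a^*$ in a unit vector annihilated by $a^*$, where $a^*a-qaa^*=1$. It is supported on $[-2r,2r]$ and has the density
$$f_q(2r\cos\alpha)=\frac{\sin\alpha}{\pi r}\prod_{k\ge1}(1-q^k)\,|1-q^ke^{2\ii\alpha}|^2,\qquad 0\le\alpha\le\pi,$$
see \cite{BKS}. We only use that $f_q$ is continuous on $\RR$ and positive exactly on $(-2r,2r)$. Since $L^*1=0$, moving all factors $L^*$ to the right by \eqref{eq:q} shows that the moments of $X$ converge to those of $f_q$. This is the usual central limit theorem.

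\begin{definition}
A bounded sequence of vectors $\xi\in H$ is \emph{coherent}, with eigenvalue $\lambda=\lambda_n$, if $|\lambda|=r$ and $L\xi\approx\lambda\xi$.
\end{definition}

\begin{lemma}\label{lem:coh}
1) If $\xi$ is coherent with eigenvalue $\lambda$, then, uniformly in $S$,
$$L_S^*\xi=\frac{|S|}n\,\bar\lambda\xi+O\big(\gamma+\|(L-\lambda)\xi\|\big).$$

2) Let $\xi,\xi'$ be coherent, with any eigenvalues, and let $\la\xi,\xi'\ra\to0$. Then $\la T\xi,T'\xi'\ra\to0$, uniformly over all products $T,T'$ of a bounded number of operators $L_S$.
\end{lemma}

\begin{proof}
1) Put $s=|S|/n$. Up to errors of the stated size, \eqref{eq:q} and $(1-q)|\lambda|^2=1$ give
$$(\lambda-qL)L_S^*\xi=s\xi=(\lambda-qL)s\bar\lambda\xi.$$
By \eqref{eq:norm} the operators $\lambda-qL$ have uniformly bounded inverses for large $n$.

2) In $T'^*T$ move all adjoints to the right by \eqref{eq:q}. Then apply 1) to $\xi$ and to $\xi'$.
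\end{proof}

\begin{lemma}\label{lem:split}
Let $\xi$ be unit vectors with $X\xi\approx t\xi$, where $t=t_n\in\RR$. Then $\xi=\xi_++\xi_-$, where $\xi_+$ and $\xi_-$ are coherent with eigenvalues $\lambda$ and $\bar\lambda$, and
$$\im\lambda\ge0,\qquad 2\re\lambda\approx t,\qquad \la\xi_+,\xi_-\ra\to0.$$
\end{lemma}

\begin{proof}
We have $L^*\xi\approx(t-L)\xi$ and $\re\la L\xi,\xi\ra\approx t/2$. Hence
$$\|L^*\xi\|^2\approx\|L\xi\|^2\approx1+q\|L^*\xi\|^2,$$
and both squared norms are $\approx r^2$. It follows that
$$\|(L-t/2)\xi\|^2\approx r^2-t^2/4.$$
After a negligible change of $t$ we may therefore assume $|t|\le2r$. Put $\beta=(r^2-t^2/4)^{1/2}$ and $\lambda=t/2+\ii\beta$. From
$$\|(LL^*-r^2)\xi\|^2\le(\|L\|^2-2r^2)\|L^*\xi\|^2+r^4$$
and \eqref{eq:norm} we get $LL^*\xi\approx r^2\xi$. Therefore
$$(L-\lambda)(L-\bar\lambda)\xi=\big(L(L-t)+r^2\big)\xi\approx0.$$

Choose $\delta>0$ such that $\gamma$ and all errors so far are $O(n^{-4\delta})$. For those $n$ with $\beta\le n^{-\delta}$ we have $(L-\lambda)\xi=O(n^{-\delta})$, and we put $\xi_+=\xi$, $\xi_-=0$. For the other $n$ put
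$$\xi_+=\frac{(L-\bar\lambda)\xi}{2\ii\beta},\qquad \xi_-=-\frac{(L-\lambda)\xi}{2\ii\beta}.$$
These vectors are bounded, because $\|(L-t/2)\xi\|=O(\beta)$. They satisfy their eigenvalue equations up to $O(n^{-3\delta})$. Computing $\la L\xi_+,\xi_-\ra$ once directly and once by Lemma \ref{lem:coh} gives $\beta\la\xi_+,\xi_-\ra=O(n^{-3\delta})$.
\end{proof}

\section{Coherent vectors and the algebras $B_j$}

We now show that, as far as the symmetric elements of $B_j$ can tell, a coherent unit vector is determined by the real part of its eigenvalue. For a fixed polynomial in the $L_S$ and $L_S^*$ we could compute expectations from Lemma \ref{lem:coh}. We need much more, namely uniformity over the unit ball of $B_j$, because we have no control over the element $G$ of Lemma \ref{lem:two}.

Fix $\theta\in(\sqrt q,1)$. By (P2) and \eqref{eq:norm}, $\|L_{N(u)}\|\le\theta r$ for all nonempty words $u$ once $n$ is large. Given $\lambda$ with $|\lambda|=r$, we can therefore define
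$$T_\emptyset=1,\qquad T_u=(\lambda-L_{N(u)})^{-1}\sum_{u=ku'}T_{u'}.$$
For words of bounded length the $T_u$ are uniformly bounded. Truncating the Neumann series approximates them in norm, uniformly in $n$ and $u$, by polynomials in the $L_S$. So part 2) of Lemma \ref{lem:coh} applies to them.

\begin{lemma}\label{lem:top}
After a negligible change, a coherent sequence $\xi$ satisfies
\begin{align}
Q_u\xi&=\sigma^{|u|}\big(\ell_uT_u\xi+o(1)\big),\label{eq:top}\\
\ell_w^*\ell_wT_u\xi&=T_u\xi+o(1),\label{eq:iso}
\end{align}
uniformly over all words $u,w$ of any given bounded length.
\end{lemma}

We call such a coherent sequence \emph{regular}.

\begin{proof}
Let $m_0=\lceil\log^2n\rceil$ and $\xi^{(m)}=(L/\lambda)^m\xi$. Since $\|L/\lambda\|\le1+\gamma$, we have $\xi^{(m)}\approx\xi$ uniformly for $m\le m_0^2$. We claim that, for each fixed $d$,
$$Q_u\xi^{(m)}=\sigma^d\big(\ell_uT_u\xi+o(1)\big)\qquad(|u|=d,\ dm_0\le m\le m_0^2).$$
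This is clear for $d=0$. For $d\ge1$ put $Y=L_{N(u)}/\lambda$ and iterate \eqref{eq:QL}:
$$Q_u\xi^{(m)}=Y^{m_0}Q_u\xi^{(m-m_0)}+\frac\sigma\lambda\sum_{i=0}^{m_0-1}Y^i\sum_{u=ku'}\ell_kQ_{u'}\xi^{(m-i-1)}.$$
The first term is $O(\theta^{m_0})=o(\sigma^d)$. In the second we insert the claim for $d-1$ and use that $Y$ commutes with $\ell_k\ell_{u'}=\ell_u$. This proves the claim. Replacing $\xi$ by $\xi^{(m_0^2)}$ gives \eqref{eq:top}.

In particular $Q_k\xi=O(\sigma)$ uniformly in $k$. Since $Q_kL_S=L_{S\cap N(k)}Q_k+O(\sigma)$, polynomial approximation gives $Q_kT_u\xi=o(1)$. If $wv$ is not reduced, then $v$ begins with a letter of $w$. So $1-\ell_w^*\ell_w\le\sum_{k\in w}Q_k$, and \eqref{eq:iso} follows.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\xi$ be regular. Then
\begin{equation}\label{eq:tail1}
\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \max_j\sum_{|u|=d,\ u\subset N(j)}\|Q_u\xi\|^2=0,
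\end{equation}
where $u\subset N(j)$ means that all letters of $u$ lie in $N(j)$. Moreover, for every $d$,
\begin{equation}\label{eq:tail2}
\lim_{m\to\infty}\ \limsup_{n\to\infty}\ \sum_{|u|=d}\ \sum_{K\text{ clique},\ |K|=m}\|Q_{uK}\xi\|^2=0.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\|\xi\|\le1$. For every $S\subset I$,
$$\sum_k\big(|N(k)\cap S|-q|S|\big)^2\le n\|\ee-qJ\|^2=o(n^3).$$
By induction on $i$, all but $o(n^i)$ of the $i$-tuples of indices have $(q^i+o(1))n$ common neighbours. By a second induction, the number of ordered cliques of size $m$ is $(q^{m(m-1)/2}+o(1))n^m$. These are standard properties of quasi-random graphs \cite{CGW}.

Hence all but $o(n^d)$ words of length $d$ are \emph{typical}: their letters are distinct, and any $i$ of them have $(q^i+o(1))n$ common neighbours. By \eqref{eq:top}, $\|Q_u\xi\|^2=O(n^{-|u|})$ for all words. So the words which are not typical contribute $o(1)$ to both sums.

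Let $\nu(u)$ be the number of tuples which represent $u$. Then $\nu(u)=\sum_{u=ku'}\nu(u')$. For typical $u$, \eqref{eq:norm} and the recursion for $T_u$ give
$$\|T_u\|\le(c_q+o(1))\,r^{-|u|}\nu(u),\qquad c_q=\prod_{i\ge1}(1-q^{i/2})^{-1}<\infty.$$
Now
$$\sigma^{2d}\sum_{|u|=d,\ u\subset N(j)}\nu(u)^2=\|L_{N(j)}^d1\|^2\le(\theta r)^{2d}.$$
So the upper limit in \eqref{eq:tail1} is at most $c_q^2\theta^{2d}$. In \eqref{eq:tail2} we use $\nu(uK)\le(d+m)!$ and the count of cliques. The upper limit is at most $c_q^2\,((d+m)!)^2q^{m(m-1)/2}$, which tends to $0$ as $m\to\infty$.
\end{proof}

\begin{proposition}\label{prop:unique}
Let $\xi,\xi'$ be coherent with eigenvalues $\lambda,\lambda'$.

1) If $\la\xi,\xi'\ra\to0$, then $\la b\xi,\xi'\ra\to0$, uniformly over all $j$ and all $b\in B_j$ with $\|b\|\le1$.

2) If $\re\lambda-\re\lambda'\to0$, then
$$\|\xi'\|^2\la b\xi,\xi\ra-\|\xi\|^2\la b\xi',\xi'\ra\to0,$$
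uniformly over all $j$ and all symmetric $b\in B_j$ with $\|b\|\le1$.
\end{proposition}

\begin{proof}
We may assume that $\xi,\xi'$ are regular. Write $T'_u$ for the operators defined with $\lambda'$. Put $\Pi=\Pi_{N(j)}$. Below, the words $u,u'$ and the cliques $K$ have their letters in $N(j)$. All estimates are uniform in $j$ and $b$.

1) Let $P_u$ be the projection onto $H_u\otimes\Pi H$ in the decomposition \eqref{eq:tensor} for $S=N(j)$. Then $P_u\le Q_u$ and $P_u\ell_u=\ell_u\Pi$. We have
\begin{equation}\label{eq:tight}
\Big\|\xi-\sum_{|u|<d}P_u\xi\Big\|^2\le\sum_{|u|=d}\|Q_u\xi\|^2.
\end{equation}
By \eqref{eq:tail1} it suffices to treat the truncated vectors for each fixed $d$.

By \eqref{eq:top}, $Q_u\xi=\ell_u\ell_u^*\xi+o(\sigma^{|u|})$. Hence
$$P_u\xi=x_u\otimes\Pi\ell_u^*\xi+o(\sigma^{|u|}).$$
The errors lie in the mutually orthogonal spaces $P_uH$, so their sum over $|u|<d$ is $o(1)$. It thus suffices to show that $\la(b\otimes\Pi)\eta,\eta'\ra\to0$, where
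$$\eta=\sum_{|u|<d}x_u\otimes\ell_u^*\xi,\qquad \eta'=\sum_{|u|<d}x_u\otimes\ell_u^*\xi'$$
are vectors in $L^2(B_j)\otimes H$.

Put $Z_i=\sum_{|K|=i}Q_K$. The Bonferroni inequalities for the commuting projections $Q_k$ give
$$\Big|\Pi-\sum_{i<m}(-1)^iZ_i\Big|\le Z_m.$$
So replacing $\Pi$ by this alternating sum causes an error of at most
$$\la(1\otimes Z_m)\eta,\eta\ra^{1/2}\,\la(1\otimes Z_m)\eta',\eta'\ra^{1/2}.$$
Since $Q_K\ell_u^*=\ell_u^*Q_{uK}$, \eqref{eq:tail2} shows that the upper limit of this error tends to $0$ as $m\to\infty$. It remains to show that $\la(b\otimes Z_i)\eta,\eta'\ra\to0$ for each fixed $i$.

Let $|K|=i$. If $uK$ is not reduced, then $Q_K\ell_u^*\xi=0$. Otherwise we combine the identity $\ell_u^*\ell_{uK}=\ell_K\ell_{uK}^*\ell_{uK}$ with \eqref{eq:top} and \eqref{eq:iso}, and get
$$Q_K\ell_u^*\xi=\sigma^{|u|+i}\big(\ell_KT_{uK}\xi+o(1)\big).$$
By \eqref{eq:iso} and part 2) of Lemma \ref{lem:coh},
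$$\la\ell_KT_{uK}\xi,\ell_KT'_{u'K}\xi'\ra=\la T_{uK}\xi,T'_{u'K}\xi'\ra+o(1)=o(1).$$
There are at most $n^i=\sigma^{-2i}$ cliques $K$. Therefore, uniformly in $u$ and $u'$,
$$c_{uu'}:=\la Z_i\ell_u^*\xi,\ell_{u'}^*\xi'\ra=o(\sigma^{|u|+|u'|}).$$
Finally,
$$|\la(b\otimes Z_i)\eta,\eta'\ra|=\Big|\sum_{u,u'}c_{uu'}\tau(bx_ux_{u'}^*)\Big|\le\Big\|\sum_{u,u'}c_{uu'}x_ux_{u'}^*\Big\|_2.$$
Consider the terms with given lengths $|u|$ and $|u'|$, and put $k=|u|+|u'|$. The squared norm of their sum is at most
$$o(n^{-k})\sum_{j_1,\dots,j_{2k}}|\tau(x_{j_1}\cdots x_{j_{2k}})|.$$
A moment in which some index occurs only once vanishes, by the moment-cumulant formula \cite[Theorem 5.2]{SW}. There are $O(n^k)$ other moments, each bounded by $C_0^{2k}$. This proves 1).

2) By passing to subsequences and normalizing we may assume $\|\xi\|=\|\xi'\|=1$; if one of the norms tends to $0$ there is nothing to prove. We first reduce to $\lambda=\lambda'$.

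The map $a\mapsto\bar a=(a^\tp)^*$ extends to an antiunitary on $H$. It preserves each $H_w$ and commutes with each $x_k$, hence with $L$. So $\bar\xi$ is coherent with eigenvalue $\bar\lambda$, and
$$\la b\bar\xi,\bar\xi\ra=\la b^\tp\xi,\xi\ra=\la b\xi,\xi\ra.$$
We may thus assume $\lambda=e^{\ii\alpha}\lambda'$ with $\alpha\to0$.

Let $U$ be multiplication by $e^{\ii\alpha|w|}$ on $H_w$. Then $U\xi$ is coherent with eigenvalue $\lambda'$. In the decomposition \eqref{eq:tensor} we have $U=U_1\otimes U_2$, and $1\otimes U_2$ commutes with $b$. By \eqref{eq:tight} and \eqref{eq:tail1}, $(U_1\otimes1)\xi=\xi+o(1)$. Hence $\la bU\xi,U\xi\ra=\la b\xi,\xi\ra+o(1)$, and we may assume $\lambda=\lambda'$.

Multiply $\xi'$ by a phase so that $\la\xi,\xi'\ra$ is real. Then $\xi+\xi'$ and $\xi-\xi'$ are coherent and orthogonal. By 1),
$$2\la b\xi,\xi\ra-2\la b\xi',\xi'\ra=\la b(\xi+\xi'),\xi-\xi'\ra+\la b(\xi-\xi'),\xi+\xi'\ra$$
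tends to $0$.
\end{proof}

\section{Superconvergence}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $0\le q<1$, and let $\ee=\ee^{(n)}$ be $q$-pseudorandom. For each $n$ let $x_1,\dots,x_n$ be $\ee$-independent self-adjoint variables with mean zero, variance one and $\|x_j\|\le C_0$, where $C_0$ does not depend on $n$. Then, for all large $n$, the law of $(x_1+\dots+x_n)/\sqrt n$ is absolutely continuous, and its density $f^{(n)}$ satisfies
$$\|f^{(n)}-f_q\|_{L^\infty(\RR)}\to0.$$
For some $\delta>0$ and all large $n$, its support is contained in the interval $[-2r-n^{-\delta},2r+n^{-\delta}]$, where $r=(1-q)^{-1/2}$. Every compact subset of $(-2r,2r)$ is eventually contained in the support.
\end{theorem}

Let us compare this with the two pure cases. For $\ee=0$ the variables are free and $q=0$, and we recover the convergence of densities and supports from \cite{BV}. If all pairs commute, which corresponds to $q=1$, the conclusion fails for coin tosses. So the range $0\le q<1$ cannot be enlarged.

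The group algebras of the factors of a graph product of groups are $\ee$-independent \cite[Proposition 4.2]{SW}. For factors of order two this is the example from the introduction. Since the trace is faithful, we obtain the following.

\begin{corollary}
Fix $q\in[0,1)$. Let $W_n$ be the right-angled Coxeter group with $n$ generators in which each pair of generators is declared to commute, independently, with probability $q$. Almost surely, for all large $n$, the adjacency operator of the Cayley graph of $W_n$ has purely absolutely continuous spectrum. After the operator is divided by $\sqrt n$, its density of states converges to $f_q$ in $L^\infty(\RR)$.
\end{corollary}

For the proof of the theorem put
$$\Omega_n=\{z:\ 0<\im z\le1/n,\ \|R(z)\|_2\ge n^{1/4}\}.$$
The main step is to show that $\varrho$ cannot oscillate on this set, however close to the real axis we are.

\begin{proposition}\label{prop:ratio}
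Let $z=z_n$ and $z'=z'_n$ lie in $\Omega_n$ and converge to the same point $t\in\RR$. Then $|t|\le2r$. If $|t|=2r$, then $\varrho(z)\to0$. If $|t|<2r$, then $\varrho(z')/\varrho(z)\to1$.
\end{proposition}

\begin{proof}
Let $\xi=R(z)/\|R(z)\|_2$ and $\varrho=\varrho(z)$. Objects belonging to $z'$ carry a prime. We have $\|(X-\re z)\xi\|\le n^{-1/4}+n^{-1}$. By Lemmas \ref{lem:split} and \ref{lem:top},
$$\xi=\xi_++\xi_-+e,$$
where $e$ is negligible, $\xi_+$ and $\xi_-$ are regular with eigenvalues $\lambda$ and $\bar\lambda$, and $\la\xi_+,\xi_-\ra\to0$. Moreover $|t|\le2r$, and $\lambda\to t/2+\ii\beta$ with $\beta=(r^2-t^2/4)^{1/2}$. Put $p_\pm=\|\xi_\pm\|^2$, so that $p_++p_-\to1$.

\emph{Step 1: the choice of an index.} By \eqref{eq:clique} and (P3) there is a $j=j_n$ with
$$\|Q_je\|^2+\|Q_je'\|^2\le\frac\kappa n\big(\|e\|^2+\|e'\|^2\big)=o(\sigma^2).$$
We use this $j$ for both $z$ and $z'$. Put
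$$y=(\lambda-L_{N(j)})^{-1}\xi_++(\bar\lambda-L_{N(j)})^{-1}\xi_-,\qquad h=(1-Q_j)y.$$
By \eqref{eq:top}, $\sigma^{-1}Q_j\xi=\ell_jh+o(1)$. By \eqref{eq:iso}, $h=y+o(1)$. So Lemma \ref{lem:two} provides $G$, $F$, $\xi_1$, $\xi_2$ with
$$\xi_1=\xi+o(1),\qquad \xi_2=\xi+o(1),\qquad G\xi_2=y+o(1).$$
The vectors $G\xi_2$, $G^*\xi_2$ and $\varrho F\xi_2$ are bounded.

By Lemma \ref{lem:coh} and (P2) we have $L_{N(j)}^*\xi_+=q\bar\lambda\xi_++o(1)$, and similarly for $\xi_-$. Since $(\lambda-q\lambda)^{-1}=\bar\lambda$, this gives
\begin{equation}\label{eq:test}
\la G\xi_2,\xi_+\ra=p_+\bar\lambda+o(1),\qquad \la G\xi_2,\xi_-\ra=p_-\lambda+o(1).
\end{equation}

\emph{Step 2: $p_+p_-\beta\to0$.} Fix $m\ge1$. In what follows, the constants in $O(1/m)$ do not depend on $m$ or $n$, and $o(1)$ refers to $n\to\infty$ with $m$ fixed.

Let $P=1_{[0,m]}(|G^*|)$ and $b=PG=G\,1_{[0,m]}(|G|)$. Then $b$ is symmetric and $\|b\|\le m$. We have $\|(1-P)\xi_2\|\le\|G^*\xi_2\|/m$. By part 1) of Proposition \ref{prop:unique},
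$$\|(1-P)\xi_+\|^2+\|(1-P)\xi_-\|^2=\|(1-P)\xi_2\|^2+o(1).$$
Using this, and part 1) once more, we get
$$\la G\xi_2,\xi_\pm\ra=\la b\xi_\pm,\xi_\pm\ra+O(1/m)+o(1).$$
Part 2) of Proposition \ref{prop:unique} says that $p_-\la b\xi_+,\xi_+\ra-p_+\la b\xi_-,\xi_-\ra\to0$. With \eqref{eq:test} this gives $p_+p_-\beta=O(1/m)+o(1)$. Since $m$ is arbitrary, $p_+p_-\beta\to0$.

\emph{Step 3: an equation for $\varrho$.} Add the two identities in \eqref{eq:test} and take imaginary parts:
$$\la\varrho F\xi_2,\xi_2\ra=(p_+-p_-)\beta+o(1).$$
The left side is nonnegative, and $(p_+-p_-)^2\beta^2\to\beta^2$ by Step 2. So the left side converges to $\beta$. We have
$$0\le\varrho F-\min(\varrho F,m)\le(\varrho F)^2/m,$$
and $\varrho F\xi_2$ is bounded. After this truncation we may replace $\xi_2$ by $\xi_1$. Part (2) of Lemma \ref{lem:two} then yields
\begin{equation}\label{eq:flux}
\tau\big(F\min(\varrho F,m)\big)=\beta+O(1/m)+o(1).
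\end{equation}

Note that $\tau(F)=\|\xi_1\|^2\to1$. The left side of \eqref{eq:flux} is at least $(\tau(F)-1/2)\min(\varrho/2,1)$. So $\beta=0$ implies $\varrho\to0$. This settles the case $|t|=2r$.

\emph{Step 4: comparison of $z$ and $z'$.} By part 1) of Proposition \ref{prop:unique}, uniformly over the unit ball of $B_j$,
$$\tau(bF)=\la b\xi_+,\xi_+\ra+\la b\xi_-,\xi_-\ra+o(1),$$
and likewise for $F'$. Apply part 2) to the four pairs $(\xi_\pm,\xi'_\pm)$ and add. This gives $\tau(b(F-F'))\to0$, uniformly over symmetric contractions $b\in B_j$. Since $F$ and $F'$ are symmetric, we may take for $b$ the sign of $F-F'$. Thus
$$\|F-F'\|_1\to0.$$

For a Lipschitz function $\varphi$ we have
$$|\tau(\varphi(F))-\tau(\varphi(F'))|\le\mathrm{Lip}(\varphi)\,\|F-F'\|_1.$$
For polynomials this follows by differentiating along the segment from $F$ to $F'$, and in general by approximation. The function $s\mapsto s\min(\varrho's,m)$ is $2m$-Lipschitz on $[0,\infty)$, whatever the value of $\varrho'$. Hence \eqref{eq:flux} for $z'$ implies, for every fixed $m\ge1$,
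$$\tau\big(F\min(\varrho'F,m)\big)=\beta+O(1/m)+o(1).$$

Suppose that $\varrho'\ge c\varrho$ along a subsequence, for some $c>1$. Then
$$\min(\varrho'F,cm)\ge c\min(\varrho F,m).$$
Letting first $n$ and then $m$ tend to infinity, we obtain $\beta\ge c\beta$. This is impossible if $|t|<2r$. The same argument applies with $z$ and $z'$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on the support follows from Lemma \ref{lem:q}. We claim that
\begin{equation}\label{eq:claim}
\sup_{0<\im z\le1/n}|\varrho(z)-\pi f_q(\re z)|\to0.
\end{equation}
It suffices to consider points $z=z_n$ of this strip which converge, along a subsequence, to some $t\in[-\infty,\infty]$, and to show that $\varrho(z)\to\pi f_q(t)$.

At points of the strip outside $\Omega_n$ we have $\varrho(z)\le n^{-1/2}$. The sets $\Omega_n$ are uniformly bounded, because $\|X\|$ is. Together with Proposition \ref{prop:ratio} this settles the case $|t|\ge2r$.

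Let $|t|<2r$. The probability measures $\pi^{-1}\varrho(s+\ii/n)\,ds$ converge weakly to $f_q(s)\,ds$. So the averages of $\varrho(s+\ii/n)$ over intervals which shrink slowly enough to $t$ converge to $\pi f_q(t)$. By the mean value theorem there are points $z'\to t$ with
$$\im z'=1/n,\qquad \varrho(z')\to\pi f_q(t)>0.$$
They lie in $\Omega_n$ for large $n$. By Proposition \ref{prop:ratio}, $\varrho\to\pi f_q(t)$ along every sequence of points of $\Omega_n$ which converges to $t$.

It remains to see that $z\in\Omega_n$ for large $n$. Suppose that this fails along a subsequence. Since $\|R(z)\|_2$ decreases as $\im z$ increases, $\re z+\ii/n$ is not in $\Omega_n$ either. On the segment between this point and $z'$ there is then a point $z''$ with $\|R(z'')\|_2=n^{1/4}$. These points lie in $\Omega_n$ and converge to $t$, but $\varrho(z'')=n^{-1/2}\to0$. This contradiction proves \eqref{eq:claim}.

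By \eqref{eq:claim}, for large $n$ the Poisson integral of the law of $X$ is bounded near the real axis. So the law is absolutely continuous, and its density is almost everywhere the boundary value of $\varrho/\pi$. Now \eqref{eq:claim} gives $\|f^{(n)}-f_q\|_\infty\to0$. The last assertion follows because $f_q$ is positive on $(-2r,2r)$.
\end{proof}

\begin{remark}
Some condition on cliques is needed for the convergence of the support, although moments do not see it. Start from a random $\ee$ and turn a set $K$ of $\lceil n^{2/3}\rceil$ indices into a clique. Then (P1) and (P2) still hold and the limits of the moments are unchanged. But for coin tosses $\|X\|\ge\|E_{M_K}(X)\|\ge n^{1/6}$.

Our argument gives no rate for the convergence of the densities, and it does not cover unbounded summands. Nor does it cover the central limit theorems of \cite{COY} for non-constant graphons, since the relation \eqref{eq:q} is then not available. Proposition \ref{prop:bound} still applies to those when the summands are uniformly bounded and $\kappa=o(n)$. We do not know whether their densities converge.
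\end{remark}

\end{document}
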